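# Mean-Square Limits of Diffusion GTD: A Sharp Green-Function Law on Walk-Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the mean-square guarantees for the diffusion gradient-temporal-difference (GTD) algorithm can be improved when agents follow different behavior policies. We assume independent bounded samples, a well-conditioned aggregate problem, a fixed step-size ratio, a step-size $\mu$ below a data-dependent constant, and symmetric, uniformly positive-definite combination weights. Let $\lambda$ be the spectral gap of the network and $g$ the diagonal of its Green function. On every walk-regular network, worst-case mean-square stability is lost when $\mu^4g(\mu)g(\lambda)$ reaches order one. Below that scale, the worst-case steady-state error over realizable problems has exact order $\mu^2g(\mu)\,(1+\mu^2g(\lambda))$. For $N$ agents, the critical step-size has order $N^{-2/7}$ on a ring, $(\log N\log\log N)^{-1/4}$ on a two-dimensional torus, and one on tori of higher dimension. The lower bounds use a single eight-state environment in which the pooled state distribution is exactly on-policy and the mean recursion is stable. The dependence of stability on the network disappears when all agents share one behavior policy.

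## I. Introduction

Consider $N$ agents that evaluate a common target policy while each samples the environment with its own behavior policy. In the diffusion GTD algorithm of Valcarcel Macua, Chen, Zazo and Sayed [1], every agent makes a GTD2 update [2] with constant step-size $\mu$ and then averages with its neighbors. The attraction of the method is that only the aggregate problem must be well posed. An agent whose own data do not determine the solution can still learn it from the network.

The guarantees in [1] hold for sufficiently small $\mu$. The explicit admissible step-size given there is at most $\lambda^2$, where $\lambda$ is the spectral gap of the combination matrix. On a ring this is of order $N^{-4}$. Mean-square stability is then deduced from mean stability by neglecting a term of order $\mu^2$, which describes the fluctuations of the update matrices. This leaves open how large the step-size can really be, and what the neglected term costs in a large network.

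We answer both questions, up to constant factors, for walk-regular networks with symmetric, uniformly positive-definite weights, under the data model of Section III-A. Walk-regular networks include all vertex-transitive ones. With $g$ the diagonal of the Green function, the worst-case mean-square deviation (MSD) over realizable problems satisfies

$$
\mathsf{MSD}\;\asymp\;\mu^2g(\mu)+\mu^4g(\mu)g(\lambda)\tag{1}
$$

as long as the second term is below a small constant. Once that term exceeds a large constant, the second moment can grow exponentially. Upper bounds and a divergence criterion also hold without walk-regularity, in terms of the largest and smallest diagonal entries of the Green function.

The second term in (1) comes from a feedback loop between the two variables of GTD. Sampling noise converts error in the value parameter $w$ into variance of the auxiliary variable $\theta$. That variable is damped at rate $\mu$, so this step has gain $\mu^2g(\mu)$. The same noise converts variance of $\theta$ back into variance of $w$. At agents that cannot solve the problem alone, $w$ is damped only through the network, at rate $\lambda$, so the return step has gain $\mu^2g(\lambda)$. We prove that this loop can be realized and that no other mechanism is worse in order.

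On a ring, (1) becomes $\mu/N+\mu^{3/2}+N\mu^{7/2}$. The admissible step-size can therefore be raised from order $N^{-4}$ to order $N^{-2/7}$, and no further.

### A. Related works

Several later analyses of decentralized temporal-difference learning let the agents observe a common trajectory, so that all use the same update matrix. In that setting, [3] proves finite-sample bounds for TD(0) with step-sizes up to order $\lambda$, [4] derives exact error formulas and small-step expansions, and [5] treats mini-batch off-policy learning. The work [6] allows different behavior policies, but studies a variance-reduced method on finite data sets. Here the update matrices differ across agents, may be individually singular, and are sampled afresh at every step.

For decentralized stochastic gradient descent, [7] introduced the effective number of neighbors, which is essentially $1/(\mu g(\mu))$. The first term in (1) is the GTD counterpart of that variance reduction. Related expansions and lattice sums appear in [8], [9]. With strongly convex local costs and co-coercive stochastic gradients, stability holds at network-independent step-sizes [8]. The GTD updates have neither property.

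Consensus with additive noise has variance of order $N$, $\log N$ and $1$ on lattices of dimension one, two and at least three [10], [11]. This is the behavior of our factor $g(\lambda)$. The closest precedent for our instability is [12], which finds that consensus with multiplicative noise on lattices has a positive stability margin only above dimension two. Thus the special role of dimension two is known. To our knowledge, the product law (1), the resulting critical step-sizes, and their validity uniformly over arrangements of behavior policies are new. Such arrangements destroy translation invariance, so a Fourier calculation does not suffice.

Our example borrows the two feature magnitudes of [13]. Singular off-policy matrices for a single agent are studied in [14], [15]. The cross terms in our Lyapunov functions follow standard ideas from primal-dual methods [16] and hypocoercivity [17].

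### B. Notation

Random variables are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle Y,Z\rangle=\mathrm{Tr}(Y^\top Z)$, and $\|y\|_D^2=y^\top Dy$. The spectral radius is $\rho(\cdot)$. The symbol $\preceq$ is the semidefinite order, while $\le$ between arrays is entrywise. For a network matrix $P$, the block of agents $k,l$ is $P_{kl}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters $b,\sigma,\beta,\eta$ introduced below. The same holds for $\kappa$ and $K$, whose values may change between occurrences. None of them depends on $N$, on $\mu$, or otherwise on the network.

## II. Multi-Agent Learning

There are $N\ge2$ agents, each acting in its own copy of a finite Markov decision process with discount $\gamma$. State $s$ has feature vector $x_s\in\mathbb R^M$, and $X$ is the matrix with rows $x_s^\top$. The target policy $\pi$ has value vector $v^\pi$. Agent $k$ follows a behavior policy $\phi_k$, with stationary distribution $d^{\phi_k}$, that gives positive probability to every action used by $\pi$.

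At each time, agent $k$ observes a feature vector $\boldsymbol x$, the next feature vector $\boldsymbol x'$, a reward $\boldsymbol r$, and the importance weight $\boldsymbol\xi=\pi(\boldsymbol a|\boldsymbol s)/\phi_k(\boldsymbol a|\boldsymbol s)$. Let $\boldsymbol\delta=\boldsymbol x-\gamma\boldsymbol x'$. With step-size ratio $\eta>0$ and combination matrix $C=[c_{lk}]$, the algorithm of [1] is

$$
\begin{aligned}
\widehat{\boldsymbol\theta}_{k,i+1}&=\boldsymbol\theta_{k,i}-\mu\eta\,\boldsymbol\xi\boldsymbol x\,(\boldsymbol x^\top\boldsymbol\theta_{k,i}+\boldsymbol\delta^\top\boldsymbol w_{k,i}-\boldsymbol r),\\
\widehat{\boldsymbol w}_{k,i+1}&=\boldsymbol w_{k,i}+\mu\,\boldsymbol\xi\boldsymbol\delta\,\boldsymbol x^\top\boldsymbol\theta_{k,i},\\
(\boldsymbol\theta_{k,i+1},\boldsymbol w_{k,i+1})&=\sum_lc_{lk}\,(\widehat{\boldsymbol\theta}_{l,i+1},\widehat{\boldsymbol w}_{l,i+1}).
\end{aligned}\tag{2}
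$$

**Assumption 1.** *The matrix $C$ is symmetric, stochastic and irreducible, and $C\succeq\beta I$ for a fixed $\beta\in(0,1/2]$.*

The last condition can be arranged on any topology by replacing a symmetric stochastic $C$ with $(3I+C)/4$.

Let $L=I-C$, and let $\lambda$ be its smallest positive eigenvalue. For $\zeta>0$, define

$$
g_k(\zeta)=\big[(L+\zeta I)^{-1}\big]_{kk},\qquad g_+=\max_kg_k,\qquad g_-=\min_kg_k.\tag{3}
$$

Each $g_k$ is decreasing, $\zeta g_k(\zeta)$ is nondecreasing, and $1/(1+\zeta)\le g_k(\zeta)\le1/\zeta$. We call $C$ *walk-regular* if every power of $C$ has constant diagonal. In that case $g_+=g_-$, and we write $g$ for the common value.

## III. Performance Analysis

### A. Data model

For a sample of agent $k$, set

$$
\boldsymbol u=\sqrt{\eta\boldsymbol\xi}\,\boldsymbol x,\qquad \boldsymbol v=\sqrt{\boldsymbol\xi}\,\boldsymbol\delta,\qquad H_k=\mathbb E\,\boldsymbol u\boldsymbol u^\top,\qquad A_k=\mathbb E\,\boldsymbol u\boldsymbol v^\top.\tag{4}
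$$

**Assumption 2.** *The transitions are independent across agents and time. Each transition of agent $k$ starts from $d^{\phi_k}$.*

**Assumption 3.** *Almost surely $\|\boldsymbol u\|,\|\boldsymbol v\|\le b$. The smallest singular value of $\bar A=\frac1N\sum_kA_k$ is at least $\sigma>0$.*

Assumption 2 is the sampling model of [1]. Assumption 3 puts no nondegeneracy condition on individual agents. It bounds the number of features, because the nuclear norm of $\bar A$ lies between $M\sigma$ and $b^2$. In [1], invertibility of $\bar A$ is inferred from coverage of the states. That implication fails in general, as [14] and (12) below show, so we assume invertibility.

Increasing $b$ or decreasing $\sigma$ only enlarges the class of problems. We therefore take $b\ge4\max\{1,\sqrt\eta\}$ and $\sigma\le\sqrt\eta/16$, so that the class contains our example. Throughout the paper,

$$0<\mu\le\mu_0\triangleq1/(20b^2).$$

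The aggregate problem has a unique saddle point $(0,w^o)$. Let $\boldsymbol\varepsilon=\sqrt{\boldsymbol\xi}\,(\boldsymbol r-\boldsymbol\delta^\top w^o)$. We call a problem *realizable* if $v^\pi=Xw^o$ and $|\boldsymbol\varepsilon|\le b$ almost surely. We use realizability for the MSD bounds, where it removes the bias. It is not needed for the stability guarantee.

### B. Error recursion

Let $\boldsymbol\alpha_{k,i}=\mathrm{col}\{\boldsymbol\theta_{k,i}/\sqrt\eta,\ \boldsymbol w_{k,i}-w^o\}$, and stack these errors into $\boldsymbol\alpha_i$. For agent $k$, introduce

$$
\boldsymbol G_k=\begin{bmatrix}\boldsymbol u\boldsymbol u^\top&\boldsymbol u\boldsymbol v^\top\\-\boldsymbol v\boldsymbol u^\top&0\end{bmatrix},\qquad
G_k=\mathbb E\,\boldsymbol G_k=\begin{bmatrix}H_k&A_k\\-A_k^\top&0\end{bmatrix},\qquad
\boldsymbol n_k=\begin{bmatrix}\boldsymbol\varepsilon\boldsymbol u\\0\end{bmatrix}.\tag{5}
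$$

Let $\boldsymbol{\mathcal R}_i=\mathrm{diag}\{\boldsymbol G_k\}$ and $\boldsymbol n_i=\mathrm{col}\{\boldsymbol n_k\}$ be formed from the samples at time $i$. Put

$$\mathcal C=C\otimes I_{2M},\qquad\mathcal R=\mathrm{diag}\{G_k\},\qquad\mathcal B=\mathcal C(I-\mu\mathcal R).$$

Then (2) becomes

$$
\boldsymbol\alpha_{i+1}=\mathcal C(I-\mu\boldsymbol{\mathcal R}_{i+1})\boldsymbol\alpha_i+\mu\,\mathcal C\boldsymbol n_{i+1}.\tag{6}
$$

Second moments are propagated by the order-preserving linear map

$$
\begin{aligned}
\mathcal F(P)&=\mathcal BP\mathcal B^\top+\mu^2\,\mathcal C\,\mathcal N(P)\,\mathcal C,\\
\mathcal N(P)&=\mathrm{diag}\big\{\mathbb E\,(\boldsymbol G_k-G_k)P_{kk}(\boldsymbol G_k-G_k)^\top\big\}.
\end{aligned}\tag{7}
$$

The algorithm is *mean-square stable* if $\rho(\mathcal F)<1$. The term with $\mathcal N$ is the one neglected in the stability argument of [1].

For a realizable problem, the Bellman equation gives $\mathbb E\,\boldsymbol n_i=0$. If we start from $\boldsymbol\alpha_0=0$, the error has mean zero at all times, and $P_i=\mathbb E\,\boldsymbol\alpha_i\boldsymbol\alpha_i^\top$ satisfies

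$$
P_{i+1}=\mathcal F(P_i)+\mu^2\,\mathcal CR_n\mathcal C,\qquad P_0=0,\qquad R_n=\mathrm{diag}\{\mathbb E\,\boldsymbol n_k\boldsymbol n_k^\top\}.\tag{8}
$$

This sequence is nondecreasing, so we may define

$$
\mathsf{MSD}=\lim_{i\to\infty}\tfrac1N\mathrm{Tr}\,P_i\in[0,\infty].\tag{9}
$$

Under mean-square stability, every initial condition gives the same limit. Apart from the scaling of $\theta$, it is the network MSD of [1].

### C. Mean-square stability and performance

**Theorem 1 (Upper bounds).** *There is $\kappa>0$ with the following property. Let Assumptions 1–3 hold and $\mu\le\mu_0$. If*

$$
\mu^4g_+(\mu)\,g_+(\lambda)\le\kappa,\tag{10}
$$

*then the algorithm is mean-square stable. If the problem is also realizable, then*

$$
\mathsf{MSD}\lesssim\mu^2g_+(\mu)\big(1+\mu^2g_+(\lambda)\big).\tag{11}
$$

*When all agents share one behavior policy, (10) can be replaced by $\mu\le\kappa$, and the right side of (11) by $\mu^2g_+(\mu)$.*

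*Proof:* See Appendices A and B. ∎

Even the crude estimate $g_+(\zeta)\le1/\zeta$ turns (10) into the sufficient condition $\mu^3\le\kappa\lambda$. The Green function gives much more on specific networks, as Section IV shows.

### D. A matching example

Take $M=2$ and eight states, identified with the feature vectors $\pm e_1,\pm e_2,\pm\frac12e_1,\pm\frac12e_2$. The environment is as follows.

- The action $a\in\{\frac12,1\}$ sets the length of the next feature vector.
- Independently of the action, the direction stays the same with probability $16/17$. It turns by $+90^\circ$ or $-90^\circ$ with probability $1/34$ each.
- The reward is $+1$ for $a=1$ and $-1$ for $a=\frac12$. The discount is $\gamma=17/18$.

Let $\phi^q$ be the policy that picks $a=1$ with probability $q$ in every state, and let $\pi=\phi^{1/2}$. Then $v^\pi=0$. For $0<q<1$, the chain under $\phi^q$ is irreducible and aperiodic. In stationarity the direction is uniform and independent of the length, which equals one with probability $q$. Hence $\mathbb E\|\boldsymbol x\|^2=(1+3q)/4$ and $\mathbb E\|\boldsymbol x\|=(1+q)/2$.

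Under $\pi$, we have $\gamma\,\mathbb E[\boldsymbol x'|\boldsymbol x]=\frac{17}{18}\cdot\frac{16}{17}\cdot\frac34\,\boldsymbol x/\|\boldsymbol x\|=\frac23\boldsymbol x/\|\boldsymbol x\|$. An agent following $\phi^q$ therefore has

$$
H_k=\eta\,\frac{1+3q}{8}\,I_2,\qquad A_k=\sqrt\eta\,\frac{5q-1}{24}\,I_2.\tag{12}
$$

Choose a set $U$ of $\lfloor N/2\rfloor$ agents and give them $q=1/5$. These agents have $A_k=0$ and must rely on cooperation. Give $q=4/5$ to another $\lfloor N/2\rfloor$ agents, and $q=1/2$ to the remaining agent if $N$ is odd.

The average of $q$ is $1/2$, so $\frac1N\sum_kd^{\phi_k}=d^\pi$. This is the favorable situation singled out in [1], in which the network targets the on-policy solution. Moreover, $\bar A=\frac{\sqrt\eta}{16}I_2$, $w^o=0$ and $\frac58\le\boldsymbol\xi\le\frac52$. Thus Assumption 3 holds and the problem is realizable.

**Theorem 2 (Lower bounds).** *There is $K<\infty$ with the following property. For every $C$ satisfying Assumption 1, one can choose $U$, depending only on $C$, so that the example, sampled as in Assumption 2, satisfies the following for all $\mu\le\mu_0$.*

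*(a) If*

$$
\mu^4g_-(\mu)\,g_-(\lambda)\ge K,\tag{13}
$$

*then $\rho(\mathcal B)<1<\rho(\mathcal F)$, and $\mathbb E\|\boldsymbol\alpha_i\|^2$ grows exponentially even from $\boldsymbol\alpha_0=0$.*

*(b) If $C$ is walk-regular, then $\mathsf{MSD}\gtrsim\mu^2g(\mu)\big(1+\mu^2g(\lambda)\big)$.*

*Proof:* See Appendix C. ∎

### E. The critical step-size

Let $\mu^\star(C)$ be the supremum of those $\mu'\le\mu_0$ for which every problem satisfying Assumptions 2–3 is mean-square stable at every $\mu\le\mu'$.

**Corollary 1 (Sharp law).** *Let $C$ be walk-regular and satisfy Assumption 1. Then $\mu^\star(C)$ has the order of the unique positive root of $\mu^4g(\mu)g(\lambda)=1$. For $\mu\le\mu_0$ satisfying (10), the supremum of the MSD over realizable problems satisfying Assumptions 2–3 obeys (1).*

*Proof:* Multiplying $\mu$ by $t\ge1$ multiplies $\mu^4g(\mu)$ by at least $t^3$. The step-sizes that give equality in (10) and (13) are therefore within constant factors of the root. The root is bounded by an absolute constant, since $g(\zeta)\ge1/(1+\zeta)$, so the cap $\mu_0$ does not change its order. Theorems 1 and 2 now give both claims. ∎

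The same proof determines the order of $\mu^\star$ on any family of networks satisfying Assumption 1 for which $g_+/g_-$ is uniformly bounded.

## IV. Lattice Networks

Place $N=n^d$ agents on the $d$-dimensional torus of side $n\ge3$, and give each link the weight $1/(8d)$. Then $C$ is walk-regular and $C\succeq\frac12I$. In this section, constants may also depend on $d$.

The eigenvalues of $L$ are $\frac1{4d}\sum_{m=1}^d(1-\cos(2\pi j_m/n))\asymp\|j\|^2/n^2$, for integer vectors $j$ with $-n/2<j_m\le n/2$. Hence $\lambda\asymp n^{-2}$. Since $g(\zeta)=\frac1N\mathrm{Tr}(L+\zeta I)^{-1}$, grouping the eigenvalues by $r=\|j\|_\infty$ gives, for $0<\zeta\le1$,

$$
g(\zeta)\asymp\frac1{N\zeta}+\frac1N\sum_{1\le r\le n/2}\frac{r^{d-1}}{\zeta+r^2/n^2}
\asymp\frac1{N\zeta}+\begin{cases}\zeta^{-1/2},&d=1,\\ \log(2/\zeta),&d=2,\\ 1,&d\ge3.\end{cases}\tag{14}
$$

Corollary 1 then yields the following orders.

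| Network | $\mu^\star$ | Worst-case realizable MSD under (10) |
|---|---|---|
| Ring | $N^{-2/7}$ | $\mu/N+\mu^{3/2}+N\mu^{7/2}$ |
| Torus, $d=2$ | $(\log N\log\log N)^{-1/4}$ | $\mu/N+\mu^2\log(1/\mu)\,(1+\mu^2\log N)$ |
| Torus, $d\ge3$ | $1$ | $\mu/N+\mu^2$ |

We note three consequences.

First, the spectral gap does not determine the critical step-size. A ring and a three-dimensional torus of the same side $n$ have comparable gaps, but their critical step-sizes have orders $n^{-2/7}$ and $1$.

Second, the fluctuation term in (7) matters well before divergence. If it is dropped, the predicted MSD is $O(\mu^2g(\mu))$ for every $\mu\le\mu_0$, by (26) below. On a ring, this prediction has the wrong worst-case order as soon as $\mu\gg N^{-1/2}$.

Third, no other weights satisfying Assumption 1 on the same links improve the order of $\mu^\star$. Let $L_0$ correspond to the uniform weights above. Any other choice has $L\preceq8dL_0$, because its link weights are at most one. Its gap is thus $O(n^{-2})$, and $(L+\zeta I)^{-1}\succeq(8d)^{-1}(L_0+\zeta I)^{-1}$. Theorem 2(a) gives the claim.

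## V. Conclusion

Under the stated data model, two values of the Green function determine the worst-case mean-square behavior of diffusion GTD on walk-regular networks. The admissible step-size is far larger than the earlier sufficient condition suggests. Nevertheless, with multiple behavior policies it must vanish with the network size on rings and two-dimensional tori.

Our constants are not optimized, and the step-size ratio $\eta$ is held fixed. The instability we prove concerns second moments, and we make no claim about almost-sure divergence. Markovian sampling and asymmetric or indefinite weights are outside the scope of the analysis.

## Appendix A: Energy Relations

Let $\mathcal L=I-\mathcal C$, $\mathcal H_k=\mathrm{diag}\{H_k,0\}$, $\mathcal H=\mathrm{diag}\{\mathcal H_k\}$, and $J=I_N\otimes\mathrm{diag}\{I_M,-I_M\}$. Since $\mathcal R^\top=J\mathcal RJ$ and $J$ commutes with $\mathcal C$,

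$$
(\mathcal B^t\mathcal C)^\top=J\,\mathcal B^t\mathcal C\,J,\qquad t\ge0.\tag{15}
$$

For a network vector $\alpha$, let $\theta$ and $w$ denote its two stacked components. Put $H=\mathrm{diag}\{H_k\}$ and $A=\mathrm{diag}\{A_k\}$. By (4) and the Cauchy–Schwarz inequality,

$$
\|H\|,\|A\|\le b^2,\qquad \|H\theta\|,\|A^\top\theta\|\le b\|\theta\|_H.\tag{16}
$$

We write $\psi=(I-\mu\mathcal R)\alpha$, $\alpha^+=\mathcal C\psi=\mathcal B\alpha$ and $\dot\alpha=\alpha^+-\alpha$, and decorate the components in the same way.

Define the symmetric matrix $Q_0=I+\mu J(\mathcal R-\mathcal H)$. Then $\|\alpha\|_{Q_0}^2=\|\alpha\|^2+2\mu\,\theta^\top Aw$ and $\|Q_0-I\|\le1/20$. Let $\Delta_0=Q_0-\mathcal B^\top Q_0\mathcal B$.

**Lemma 1.** *For every $\alpha$,*

$$
\alpha^\top\Delta_0\alpha\gtrsim\|\dot\alpha\|^2+\|\alpha\|_{\mathcal L}^2+\|\psi\|_{\mathcal L}^2+\mu\|\alpha\|_{\mathcal H}^2.\tag{17}
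$$

*In particular, $\|\mathcal B^t\|\le2$ for all $t$.*

*Proof:* We have $\psi^\top\mathcal C\mathcal L\psi=(\alpha^+)^\top(\psi-\alpha^+)=-(\alpha^+)^\top\dot\alpha-\mu(\alpha^+)^\top\mathcal R\alpha$. The two inner products expand as

$$
\begin{aligned}
2(\alpha^+)^\top\dot\alpha&=\|\alpha^+\|^2-\|\alpha\|^2+\|\dot\alpha\|^2,\\
(\alpha^+)^\top\mathcal R\alpha&=(\theta^+)^\top H\theta+(\theta^+)^\top Aw^+-\theta^\top Aw-(\theta^++\theta)^\top A\dot w.
\end{aligned}
$$

Substituting these and using $\theta^+=\theta+\dot\theta$ gives

$$
\begin{aligned}
\alpha^\top\Delta_0\alpha={}&\|\dot\alpha\|^2+2\psi^\top\mathcal C\mathcal L\psi+2\mu\|\theta\|_H^2\\
&+2\mu\,\dot\theta^\top H\theta-4\mu\,\theta^\top A\dot w-2\mu\,\dot\theta^\top A\dot w.
\end{aligned}\tag{18}
$$

By (16), the second line has absolute value at most

$$6\mu b\|\theta\|_H\|\dot\alpha\|+\mu b^2\|\dot\alpha\|^2\le\mu\|\theta\|_H^2+10\mu b^2\|\dot\alpha\|^2,$$

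and $10\mu b^2\le\frac12$. Since $\beta I\preceq\mathcal C\preceq I$, the quantity $\psi^\top\mathcal C\mathcal L\psi$ is at least both $\beta\|\psi\|_{\mathcal L}^2$ and $\|\alpha^+\|_{\mathcal L}^2$. Finally, $\|\alpha\|_{\mathcal L}^2\le2\|\alpha^+\|_{\mathcal L}^2+2\|\dot\alpha\|^2$. This proves (17). The last claim holds because $\mathcal B$ does not increase the $Q_0$-norm. ∎

Next we add damping in the directions that (17) misses. In the rest of this appendix and in Appendix B, set $\zeta=\min\{\mu,\lambda\}$, except that $\zeta=\mu$ when all agents share a behavior policy. Define

$$\mathcal D=\mathcal L+\mu\mathcal H+\zeta I,$$

so that $\|\mathcal D\|\le2$.

**Lemma 2.** *There is a symmetric $Q$ with $\frac12I\preceq Q\preceq2I$ such that $\Delta=Q-\mathcal B^\top Q\mathcal B$ satisfies*

$$
\|\alpha\|_{\mathcal D}^2+\|\mathcal CQ\alpha\|_{\mathcal D}^2\lesssim\alpha^\top\Delta\alpha\quad\text{for all }\alpha.\tag{19}
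$$

*In particular, $\rho(\mathcal B)<1$.*

*Proof:* It suffices to find a quadratic form $f(\alpha)=\alpha^\top Q_1\alpha$, with $Q_1$ symmetric and $\|Q_1\|\lesssim1$, such that

$$
f(\alpha)-f(\alpha^+)\ge\kappa\zeta\|\alpha\|^2-K\|\alpha\|_{\Delta_0}^2,\qquad\|\mathcal CQ_1\alpha\|_{\mathcal D}\lesssim\|\alpha\|_{\mathcal D}.\tag{20}
$$

Indeed, take $Q=Q_0+\epsilon Q_1$ with a small constant $\epsilon$. Lemma 1 gives $\Delta\succeq\kappa(\Delta_0+\mathcal D)$. From $\mu\mathcal C\mathcal R\alpha=-\mathcal L\alpha-\dot\alpha$ and the definition of $Q_0$,

$$\|\mathcal CQ_0\alpha-\alpha\|\le2\|\mathcal L\alpha\|+\|\dot\alpha\|+\mu\|\mathcal H\alpha\|\lesssim\|\alpha\|_{\Delta_0}.$$

Together with the second part of (20), this yields (19).

*Arbitrary behavior policies.* Let bars denote averages over agents, and let $\alpha^\perp$ be the deviation of $\alpha$ from its average. Put $E=\|\theta\|_H^2+\|\alpha^\perp\|^2$. Since $\lambda\|\alpha^\perp\|^2\le\|\alpha\|_{\mathcal L}^2$, Lemma 1 gives $\zeta E\lesssim\|\alpha\|_{\Delta_0}^2$.

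The combination step preserves averages, so

$$\bar\theta^+=\bar\theta-\mu(\bar A\bar w+e),\qquad\bar w^+=\bar w+\mu e',$$

where $e=\frac1N\sum_k(H_k\theta_k+A_kw_k^\perp)$ and $e'=\frac1N\sum_kA_k^\top\theta_k$. By (16), $N\|e\|^2+N\|e'\|^2\lesssim E$. Also $\bar A^\top\bar\theta=e'-\frac1N\sum_kA_k^\top\theta_k^\perp$, so $N\|\bar\theta\|^2\lesssim E$. Hence $\|\alpha\|^2\le N\|\bar w\|^2+KE$. It follows that

$$
\begin{aligned}
N\bar\theta^\top\bar A\bar w-N(\bar\theta^+)^\top\bar A\bar w^+
&=\mu N(\bar A\bar w+e)^\top\bar A\bar w-\mu N(\bar\theta^+)^\top\bar Ae'\\
&\ge\mu\sigma^2N\|\bar w\|^2-K\mu\sqrt E\,\|\alpha\|\\
&\ge\mu\,(\kappa\|\alpha\|^2-KE).
\end{aligned}\tag{21}
$$

Thus $f(\alpha)=(\zeta/\mu)N\bar\theta^\top\bar A\bar w$ satisfies the first part of (20). The vector $Q_1\alpha$ has identical blocks at all agents and norm $O((\zeta/\mu)\|\alpha\|)$. Therefore $\|\mathcal CQ_1\alpha\|_{\mathcal D}^2\lesssim\mu(\zeta/\mu)^2\|\alpha\|^2\le\zeta\|\alpha\|^2$, which is the second part.

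*A common behavior policy.* Now $A_k=\bar A$ for all $k$, and we take $f(\alpha)=\theta^\top Aw$. Applying the calculation (21) to each agent separately, as a network of size one, gives

$$f(\alpha)-f(\psi)\ge\mu(\kappa\|\alpha\|^2-K\|\theta\|_H^2).$$

The matrix $Q_1$ commutes with $\mathcal C$, so $|f(\psi)-f(\alpha^+)|=|\psi^\top(I-\mathcal C^2)Q_1\psi|\lesssim\|\psi\|_{\mathcal L}^2$. Lemma 1 gives the first part of (20) with $\zeta=\mu$. The second part follows from the same commutation, because $\mathcal D$ is now comparable to $\mathcal L+\mu I$. ∎

The last lemma lifts these estimates from vectors to second moments.

**Lemma 3.** *Suppose that $Q\succeq\frac12I$ and $\Delta=Q-\mathcal B^\top Q\mathcal B\succeq0$. Then every symmetric $P$ satisfies*

$$
\langle QPQ,\;P-\mathcal BP\mathcal B^\top\rangle\ge\tfrac14\|\Delta^{1/2}P\|_F^2.\tag{22}
$$

*Proof:* Put $\hat P=Q^{1/2}PQ^{1/2}$ and $\hat B=Q^{1/2}\mathcal BQ^{-1/2}$, so that $\|\hat B\|\le1$. The left side of (22) equals $\|\hat P\|_F^2-\langle\hat P\hat B,\hat B\hat P\rangle$. The inner product is at most $\frac12\|\hat P\|_F^2+\frac12\|\hat B\hat P\|_F^2$. The left side is therefore at least

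$$\tfrac12\mathrm{Tr}\big(\hat P(I-\hat B^\top\hat B)\hat P\big)=\tfrac12\|\Delta^{1/2}PQ^{1/2}\|_F^2\ge\tfrac14\|\Delta^{1/2}P\|_F^2.\qquad∎$$

## Appendix B: Proof of Theorem 1

The fluctuation term in (7) involves only the diagonal blocks of a second moment. We control those blocks by an energy norm of the whole matrix. For symmetric $Y$, define

$$
\|Y\|_{\mathrm e}=\|\mathcal D^{1/2}Y\|_F,\qquad
\mathsf d(Y)^2=\sum_k\|Y_{kk}\|_F^2,\qquad
\mathsf h(Y)^2=\sum_k\|Y_{kk}\mathcal H_k^{1/2}\|_F^2.
$$

**Step 1: diagonal blocks.** We claim that

$$
\mathsf d(Y)^2\le g_+(\zeta)\|Y\|_{\mathrm e}^2,\qquad\mathsf h(Y)^2\lesssim g_+(\mu)\|Y\|_{\mathrm e}^2.\tag{23}
$$

For $f\in\mathbb R^N$ and $z>0$, Cauchy–Schwarz gives $f_k^2\le g_k(z)\,f^\top(L+zI)f$. Apply this with $z=\zeta$ to each entry of the function $l\mapsto Y_{lk}$, and sum over entries and over $k$. This proves the first bound.

Applying it instead with $z=\mu$ to $l\mapsto Y_{lk}\mathcal H_k^{1/2}$ gives

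$$\mathsf h(Y)^2\le g_+(\mu)\big(\|\mathcal L^{1/2}Y\mathcal H^{1/2}\|_F^2+\mu\|Y\mathcal H^{1/2}\|_F^2\big).$$

The first term in parentheses is at most $b^2\|\mathcal L^{1/2}Y\|_F^2$. By symmetry of $Y$, the second equals $\mu\|\mathcal H^{1/2}Y\|_F^2$. This proves (23) without any lower bound on the individual $H_k$.

**Step 2: response of the mean dynamics.** For symmetric $\Xi$, let $\mathcal T(\Xi)=\sum_{t\ge0}\mathcal B^t\mathcal C\,\Xi\,\mathcal C(\mathcal B^t)^\top$. We claim that

$$
\|\mathcal T(\Xi)\|_{\mathrm e}\lesssim\sup\{\langle Y,\Xi\rangle:\ Y=Y^\top,\ \|Y\|_{\mathrm e}\le1\}.\tag{24}
$$

Let $P=\mathcal T(\Xi)$, so that $P-\mathcal BP\mathcal B^\top=\mathcal C\Xi\mathcal C$. Take $Q$ and $\Delta$ from Lemma 2, and put $Y=\mathcal CQPQ\mathcal C$. Lemma 3 gives $\|\Delta^{1/2}P\|_F^2\le4\langle Y,\Xi\rangle$. Applying (19) to the columns of $P$, and using $\|Q\mathcal C\|\le2$, gives $\|P\|_{\mathrm e}+\|Y\|_{\mathrm e}\lesssim\|\Delta^{1/2}P\|_F$. These two estimates imply (24).

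**Step 3: the loop gain.** Let $\hat{\boldsymbol u}=\mathrm{col}\{\boldsymbol u,0\}$, $\hat{\boldsymbol v}=\mathrm{col}\{0,\boldsymbol v\}$ and $\boldsymbol z=\hat{\boldsymbol u}+\hat{\boldsymbol v}$. Then $\boldsymbol G_k=\hat{\boldsymbol u}\boldsymbol z^\top-\hat{\boldsymbol v}\hat{\boldsymbol u}^\top$. For $P\succeq0$, we therefore have

$$\mathcal N(P)\preceq\mathrm{diag}\{\mathbb E\,\boldsymbol G_kP_{kk}\boldsymbol G_k^\top\}\preceq\mathcal N'(P),$$

where

$$
\mathcal N'(P)=2\,\mathrm{diag}\Big\{\mathbb E\big[(\boldsymbol z^\top P_{kk}\boldsymbol z)\,\hat{\boldsymbol u}\hat{\boldsymbol u}^\top+(\hat{\boldsymbol u}^\top P_{kk}\hat{\boldsymbol u})\,\hat{\boldsymbol v}\hat{\boldsymbol v}^\top\big]\Big\}.
$$

Since $\mathbb E\,\hat{\boldsymbol u}\hat{\boldsymbol u}^\top=\mathcal H_k$, we have $\mathbb E|\hat{\boldsymbol u}^\top Y_{kk}\hat{\boldsymbol u}|\le b\|Y_{kk}\mathcal H_k^{1/2}\|_F$. Hence, for all symmetric $P$ and $Y$,

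$$|\langle Y,\mathcal N'(P)\rangle|\lesssim\mathsf d(P)\,\mathsf h(Y)+\mathsf h(P)\,\mathsf d(Y).$$

No term $\mathsf d(P)\mathsf d(Y)$ appears, because the lower-right block of $\boldsymbol G_k$ is zero.

Define the order-preserving map $\mathcal M=\mu^2\,\mathcal T\circ\mathcal N'$. By (23) and (24),

$$
\begin{aligned}
\|\mathcal M(P)\|_{\mathrm e}&\lesssim\mu^2\Big(\sqrt{g_+(\mu)}\,\mathsf d(P)+\sqrt{g_+(\zeta)}\,\mathsf h(P)\Big)\\
&\lesssim\mu^2\sqrt{g_+(\mu)g_+(\zeta)}\;\|P\|_{\mathrm e}.
\end{aligned}\tag{25}
$$

If $\zeta=\lambda$, the last coefficient is at most $\sqrt\kappa$ by (10). If $\zeta=\mu$, it is at most $\mu$. In that case $\mu$ is small under either hypothesis of the theorem, since (10) implies $\mu^4\le4\kappa$. For small enough $\kappa$, the map $\mathcal M$ therefore has norm at most $\frac12$ with respect to $\|\cdot\|_{\mathrm e}$.

**Step 4: stability.** Put $W_0=\sum_t\mathcal B^t(\mathcal B^t)^\top$ and $W=\sum_{j\ge0}\mathcal M^j(W_0)\succeq I$. From $W=W_0+\mathcal M(W)$, we get

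$$W=\mathcal BW\mathcal B^\top+\mu^2\mathcal C\mathcal N'(W)\mathcal C+I\succeq\mathcal F(W)+I.$$

Thus $\mathcal F(W)\preceq(1-1/\|W\|)W$. Since $\mathcal F$ preserves order and $W\succ0$, we conclude that $\rho(\mathcal F)<1$.

**Step 5: additive noise alone.** Assume now that the problem is realizable, and let $P^{\mathrm a}=\mu^2\mathcal T(R_n)$. We show that, for every $\mu\le\mu_0$,

$$
\|P^{\mathrm a}_{kk}\|\lesssim\mu^2g_k(\mu).\tag{26}
$$

We have $R_n\preceq b^2\mathcal H$. Using (15) and telescoping (17), we first obtain the rough bound

$$y^\top P^{\mathrm a}y\le\mu^2b^2\sum_t\|\mathcal B^t\mathcal CJy\|_{\mathcal H}^2\lesssim\mu\|y\|^2.$$

To refine it, let $\boldsymbol\omega_i$ be the stationary solution of $\boldsymbol\omega_{i+1}=\mathcal B\boldsymbol\omega_i+\mu\mathcal C\boldsymbol n_{i+1}$, whose covariance is $P^{\mathrm a}$. Writing $\mathcal B=(1-\mu)\mathcal C+\mu\mathcal C(I-\mathcal R)$ gives

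$$\boldsymbol\omega_i=\mu\sum_{t\ge0}(1-\mu)^t\,\mathcal C^{t+1}\big[\boldsymbol n_{i-t}+(I-\mathcal R)\boldsymbol\omega_{i-t-1}\big].$$

Let $y$ be a unit vector supported on agent $k$, and put $m_t=\|\mathcal C^{t+1}y\|^2=[C^{2t+2}]_{kk}$. For the terms in $\boldsymbol n$ we use independence. For the others we use the triangle inequality in $L^2$ and the rough bound. This gives

$$
\begin{aligned}
\big(\mathbb E(y^\top\boldsymbol\omega_i)^2\big)^{1/2}&\lesssim\mu\Big(\sum_t(1-\mu)^{2t}m_t\Big)^{1/2}+\mu^{3/2}\sum_t(1-\mu)^t\sqrt{m_t}\\
&\lesssim\mu\Big(\sum_t(1-\mu)^tm_t\Big)^{1/2},
\end{aligned}
$$

where the last step is Cauchy–Schwarz. Every eigenvalue $c\in(0,1]$ of $C$ satisfies

$$\sum_t(1-\mu)^tc^{2t+2}\le\frac{c}{1-c+\mu c}\le\frac1{1-c+\mu}.$$

Hence $\sum_t(1-\mu)^tm_t\le g_k(\mu)$, which proves (26).

**Step 6: the MSD.** Let $P^\ast=\sum_{j\ge0}\mathcal M^j(P^{\mathrm a})\succeq0$. As in Step 4, $P^\ast\succeq\mathcal F(P^\ast)+\mu^2\mathcal CR_n\mathcal C$. Induction in (8) gives $P_i\preceq P^\ast$ for all $i$.

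We have $\mathsf h\lesssim\mathsf d$ and $g_+(\mu)\le g_+(\zeta)$. Thus (23), the bound on the norm of $\mathcal M$, and the first line of (25) yield

$$\mathsf d(P^\ast-P^{\mathrm a})\le2\sqrt{g_+(\zeta)}\,\|\mathcal M(P^{\mathrm a})\|_{\mathrm e}\lesssim\mu^2g_+(\zeta)\,\mathsf d(P^{\mathrm a}).$$

By (26), $\mathsf d(P^{\mathrm a})\lesssim\sqrt N\mu^2g_+(\mu)$. Consequently,

$$\mathsf{MSD}\le\sqrt{2M/N}\;\mathsf d(P^\ast)\lesssim\mu^2g_+(\mu)\big(1+\mu^2g_+(\zeta)\big).$$

If $\zeta=\lambda$, this is (11). If $\zeta=\mu$, then $\mu^2g_+(\zeta)\le1$, which gives both (11) and the bound for a common behavior policy. ∎

## Appendix C: Proof of Theorem 2

By (12), the matrices $\mathcal B,\mathcal C,\mathcal L,\mathcal R,\mathcal H$ and $Q_0$ all have the form $(\cdot)\otimes I_2$. In this appendix, the same symbols denote their $2N\times2N$ factors. The results of Appendix A apply to these factors by restriction to one feature coordinate. In particular, $\rho(\mathcal B)<1$. We denote the coordinate vectors by $e_k^\theta$ and $e_k^w$, and let $\bullet$ stand for either $\theta$ or $w$.

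**Step 1: choice of $U$.** Recall that $f^\top Lf'=\frac12\sum_{l,m}c_{lm}(f_l-f_m)(f'_l-f'_m)$. If a nondecreasing 1-Lipschitz function $\tau$ is applied entrywise, it follows that

$$
\tau(f)^\top L\,\tau(f)\le\tau(f)^\top Lf.\tag{27}
$$

Take $\varphi\ne0$ with $L\varphi=\lambda\varphi$. Its entries sum to zero, and we choose its sign so that at most $N/2$ of them are positive. Let $\chi=\varphi_+/\|\varphi_+\|$, where $\varphi_+$ is the positive part. By (27), $\chi^\top L\chi\le\lambda$. Let $U$ be any set of $\lfloor N/2\rfloor$ agents containing the support of $\chi$.

If $C$ is walk-regular, we choose $\varphi$ more carefully. The projector onto the $\lambda$-eigenspace is a polynomial in $C$, so it has constant diagonal $r/N$, where $r$ is its rank. A standard Gaussian vector in this eigenspace has expected $\ell^1$-norm $\sqrt{2Nr/\pi}$ and expected Euclidean norm at most $\sqrt r$. Some eigenvector therefore satisfies $\|\varphi\|_1\ge\sqrt{2N/\pi}\,\|\varphi\|$. Since $\|\varphi_+\|_1=\frac12\|\varphi\|_1$, this choice gives

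$$
(\mathbf 1^\top\chi)^2\gtrsim N.\tag{28}
$$

**Step 2: a test matrix.** For every $\zeta\ge\lambda$, we construct a symmetric $N\times N$ matrix $F$, supported on $U\times U$, such that

$$
F_{kk}=\chi_k,\qquad\|L^{1/2}F\|_F^2+\zeta\|F\|_F^2\le4/g_-(\zeta).\tag{29}
$$

The entries of $(L+\zeta I)^{-1}$ are nonnegative, by its Neumann series in $C$. Put

$$\Gamma_{lk}=\min\big\{1,\;[(L+\zeta I)^{-1}]_{lk}/g_-(\zeta)\big\}.$$

This matrix is symmetric and has unit diagonal. Its $k$-th column is $\Gamma_k=\min\{1,f\}$, where $f$ is the $k$-th column of $(L+\zeta I)^{-1}/g_-(\zeta)$. By (27) and $0\le\Gamma_k\le f$,

$$\Gamma_k^\top(L+\zeta I)\Gamma_k\le\Gamma_k^\top(L+\zeta I)f=1/g_-(\zeta).$$

Now set $F_{lk}=\min\{\chi_l,\chi_k\}\,\Gamma_{lk}$. Then $0\le F_{lk}\le\chi_k\Gamma_{lk}$ and

$$|F_{lk}-F_{mk}|\le\chi_k|\Gamma_{lk}-\Gamma_{mk}|+|\chi_l-\chi_m|\,\Gamma_{mk}.$$

Squaring and summing, we bound the energy in (29) by

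$$2\sum_k\chi_k^2\,\Gamma_k^\top(L+\zeta I)\Gamma_k+2\,(\chi^\top L\chi)\max_m\|\Gamma_m\|^2\le\frac{2+2\lambda/\zeta}{g_-(\zeta)}.$$

This proves (29).

**Step 3: the two gains.** For $k,l\in U$, define

$$
T^\bullet_{kl}=\sum_{t\ge0}\big((e_k^\bullet)^\top\mathcal B^t\mathcal C\,e_l^\bullet\big)^2,\qquad
S^\bullet_{kl}=\sum_{t\ge0}\big((e_k^\bullet)^\top\mathcal B^te_l^\bullet\big)^2.
$$

By (15), $T^\bullet$ is symmetric. On $U$ we have $A_k=0$ and $H_k=hI_2$, with $h=\eta/5$. Hence

$$S^w=I+T^w,\qquad S^\theta=I+(1-\mu h)^2T^\theta.$$

Since $T^\bullet_{kk}\ge c_{kk}^2\ge\beta^2$, we obtain the entrywise bound $S^\bullet\le(1+\beta^{-2})T^\bullet$. Viewing $\chi$ as a vector on $U$, we claim that

$$
S^w\succeq\kappa\,g_-(\lambda)\,\chi\chi^\top,\qquad\text{and, if }\mu\ge\lambda,\qquad S^\theta\succeq\kappa\,g_-(\mu)\,\chi\chi^\top.\tag{30}
$$

Fix $y\in\mathbb R^U$, extended by zero outside $U$. Let $D=\sum_ly_l\,e_l^\bullet(e_l^\bullet)^\top$ and $Y=\sum_t\mathcal B^tD(\mathcal B^t)^\top$. Then $Y-\mathcal BY\mathcal B^\top=D$ and $y^\top S^\bullet y=\langle Y,D\rangle$. Because $A_k=0$ on $U$, we have $Q_0DQ_0=D$. Lemma 3 with $Q_0$, followed by Lemma 1, gives

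$$
y^\top S^\bullet y\gtrsim\|\mathcal L^{1/2}(I-\mu\mathcal R)Y\|_F^2+\mu\|\mathcal H^{1/2}Y\|_F^2.\tag{31}
$$

Let $Y^\bullet$ and $Z$ be the $N\times N$ submatrices, on the $\bullet$-coordinates, of $Y$ and of $(I-\mu\mathcal R)Y(I-\mu\mathcal R)^\top$, respectively. Then $Y^\bullet=CZC+\mathrm{diag}\{y\}$, and (31) implies $\|L^{1/2}Z\|_F^2\lesssim y^\top S^\bullet y$.

Take $F$ from Step 2, with $\zeta=\lambda$ if $\bullet=w$ and $\zeta=\mu$ if $\bullet=\theta$. Then

$$\chi^\top y=\langle F,Z-CZC\rangle+\langle F,Y^\bullet-Z\rangle.$$

Since $Z-CZC=LZ+CZL$, and both $F$ and $Z$ are symmetric, the first term has absolute value at most $2\|L^{1/2}F\|_F\|L^{1/2}Z\|_F$.

The second term involves only entries in $U\times U$. There, $Z=Y^w$ if $\bullet=w$, and $Z=(1-\mu h)^2Y^\theta$ if $\bullet=\theta$. The term thus vanishes in the first case. In the second case, its absolute value is at most $2\mu\sqrt h\,\|F\|_F\|\mathcal H^{1/2}Y\|_F$. In both cases, (29) and (31) give

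$$(\chi^\top y)^2\lesssim y^\top S^\bullet y\,/\,g_-(\zeta),$$

which is (30).

**Step 4: the noise couples the two gains.** Condition a sample of any agent on the current state, the action, and whether the direction turns. Suppose that the current direction is $\pm e_j$ and that a turn occurs. The next direction is then $\pm e_{j'}$, where $j'=3-j$, with a fair sign. The deviation of $\boldsymbol G_k$ from its conditional mean is

$$\pm\sqrt\eta\,\gamma\,\boldsymbol\xi\|\boldsymbol x\|\boldsymbol a\;Z_j,\qquad Z_j=\begin{bmatrix}0&e_je_{j'}^\top\\-e_{j'}e_j^\top&0\end{bmatrix}.$$

For each $j\in\{1,2\}$, this event has probability $1/34$. Put $\nu=\eta\gamma^2(5/8)^2(1/4)^2/34$. By the law of total variance, for $P\succeq0$,

$$\mathcal N(P)_{kk}\succeq\nu\sum_{j=1}^2Z_jP_{kk}Z_j^\top.$$

If $P_{kk}=\left[\begin{smallmatrix}p^\theta&p'\\p'&p^w\end{smallmatrix}\right]\otimes I_2$, the sum equals $\mathrm{diag}\{p^w,p^\theta\}\otimes I_2$. The cross moment $p'$ drops out because $j\ne j'$. In addition, the $\theta$-block of $\mathbb E\,\boldsymbol n_k\boldsymbol n_k^\top$ is $\eta\,\mathbb E\,\boldsymbol\xi^2\boldsymbol x\boldsymbol x^\top\succeq\nu I_2$.

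For a $2N\times2N$ matrix $\Pi$, let $p_k^\bullet(\Pi)=(e_k^\bullet)^\top\Pi e_k^\bullet$. Define $\Pi_0=0$ and

$$
\begin{aligned}
\Pi_{i+1}&=\mathcal B\Pi_i\mathcal B^\top+\nu\mu^2\,\mathcal C\,\Xi(\Pi_i)\,\mathcal C,\\
\Xi(\Pi)&=\sum_{k=1}^N\Big[\big(1+p_k^w(\Pi)\big)e_k^\theta(e_k^\theta)^\top+p_k^\theta(\Pi)\,e_k^w(e_k^w)^\top\Big].
\end{aligned}\tag{32}
$$

The preceding bounds and induction in (8) give $P_i\succeq\Pi_i\otimes I_2$. The recursion (32) preserves order, so $\Pi_i$ is nondecreasing.

Let $p^\bullet(i)\in\mathbb R^U$ collect the entries $p_k^\bullet(\Pi_i)$ for $k\in U$. Let $T_n^\bullet$ be $T^\bullet$ with its sum restricted to $t<n$. Unrolling (32) for $n$ steps, using monotonicity, and discarding nonnegative terms gives

$$
p^\theta(i+n)\ge\nu\mu^2\,T_n^\theta\big(\mathbf 1+p^w(i)\big),\qquad p^w(i+n)\ge\nu\mu^2\,T_n^w\,p^\theta(i).\tag{33}
$$

**Step 5: proof of (a).** Take $K>1$. Then (13) forces $\mu\ge\lambda$, since otherwise its left side is at most $\mu^3/\lambda\le1$.

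The spectral radius is monotone on entrywise nonnegative matrices. Together with (30) and $\|\chi\|=1$, this gives

$$
\begin{aligned}
\rho(T^wT^\theta)&\gtrsim\rho(S^wS^\theta)=\big\|(S^\theta)^{1/2}S^w(S^\theta)^{1/2}\big\|\\
&\gtrsim g_-(\lambda)\,\chi^\top S^\theta\chi\gtrsim g_-(\lambda)\,g_-(\mu).
\end{aligned}
$$

For $K$ large enough, (13) thus implies $\nu^2\mu^4\rho(T^wT^\theta)>1$. By continuity, $\Lambda=\nu^2\mu^4T_n^wT_n^\theta$ has $\rho(\Lambda)>1$ for some finite $n$.

From (33), $p^w(i+2n)\ge\Lambda(\mathbf 1+p^w(i))$. Hence $p^w(2nj)\ge\Lambda^j\mathbf 1$ for $j\ge1$, and

$$\mathbb E\|\boldsymbol\alpha_{2nj}\|^2\ge\mathbf 1^\top\Lambda^j\mathbf 1\ge\rho(\Lambda)^j.$$

Since $P_i$ is nondecreasing, the growth is exponential along the whole sequence. By (8), this requires $\rho(\mathcal F)>1$.

**Step 6: proof of (b).** We may assume that the MSD is finite, so that $\Pi_i$ has a limit $\Pi_\infty$. Fix any agent $k$, and put $f_t=\mathcal B^t\mathcal Ce_k^\theta$ and $f_t^\circ=\mathcal C^{t+1}e_k^\theta$. Keep only the constant term of $\Xi$ in (32). By the symmetry (15),

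$$p_k^\theta(\Pi_\infty)\ge\nu\mu^2\sum_t\|f_t^\theta\|^2,$$

where $f_t^\theta$ is the $\theta$-component of $f_t$.

We compare $f_t$ with $f_t^\circ$, which has no $w$-component. We have

$$f_t-f_t^\circ=\sum_{j<t}\mathcal B^{t-1-j}(\mathcal B-\mathcal C)f_j^\circ,\qquad\|\mathcal B^t\|\le2,\qquad\|\mathcal B-\mathcal C\|\le2\mu b^2.$$

With $n=\lfloor1/(8\mu b^2)\rfloor$, Cauchy–Schwarz gives

$$\sum_{t=0}^n\|f_t-f_t^\circ\|^2\le(4\mu b^2n)^2\sum_{t=0}^n\|f_t^\circ\|^2\le\frac14\sum_{t=0}^n\|f_t^\circ\|^2.$$

By the triangle inequality, $\sum_t\|f_t^\theta\|^2\ge\frac14\sum_{t=0}^n[C^{2t+2}]_{kk}$. For an eigenvalue $c\in[\beta,1]$ of $C$, we have $c^{2t}\ge\frac12$ whenever $4t(1-c)\le1$. Therefore

$$\sum_{t=0}^nc^{2t+2}\gtrsim\min\Big\{n+1,\frac1{1-c}\Big\}\gtrsim\frac1{1-c+\mu}.$$

It follows that $p_k^\theta(\Pi_\infty)\gtrsim\mu^2g(\mu)$ for every $k$. This gives the first term of the lower bound.

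For the second term, let $i$ and then $n$ tend to infinity in the second inequality of (33). Using (30) and (28),

$$
\sum_{k\in U}p_k^w(\Pi_\infty)\gtrsim\mu^4g(\mu)\,\mathbf 1^\top S^w\mathbf 1\gtrsim\mu^4g(\mu)g(\lambda)\,(\mathbf 1^\top\chi)^2\gtrsim N\mu^4g(\mu)g(\lambda).
$$

Since $\mathsf{MSD}\ge\frac2N\mathrm{Tr}\,\Pi_\infty$, part (b) follows. ∎
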